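\documentclass[12pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath,url}

\newcommand{\MCM}{\mathcal{M}}
\newcommand{\MCV}{\mathcal{V}}
\newcommand{\MCP}{\mathcal{P}}
\newcommand{\MCX}{\mathcal{X}}
\newcommand{\MCY}{\mathcal{Y}}
\newcommand{\MCD}{\mathcal{D}}
\newcommand{\MCW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{frontmatter}

\title{A resonance-robust Helmholtz preconditioner for thermoviscous acoustics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Models of trace gas sensors couple the Morse-Ingard equations for pressure and temperature to the viscous motion of the gas and to a vibrating, heat-conducting tuning fork. The resulting system is indefinite, has thin boundary layers, and must be solved at resonance. In this paper, we show that its Taylor-Hood type discretizations can be solved with a bounded number of Helmholtz solves per digit of accuracy. The preconditioner replaces viscosity and heat conduction by a damping proportional to the inverse square of the distance to the wall. With exact block solves and a computable inner product, GMRES for the Schur complement converges at a rate independent of the mesh size and of the nondimensional viscosity $\eps\le1$, for fixed Prandtl number, viscosity ratio and ratio of specific heats. For rigid isothermal walls, the rate is also independent of the frequency, resonances included, and depends on the domain only through its Hardy constant. A passive structure enters only through the stability constant of a lifting of its wall values. The meshes may contain arbitrarily flat, geometrically graded boundary layer elements, and must be locally quasiuniform elsewhere.
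\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

A quartz-enhanced photoacoustic sensor detects a trace gas through the sound that the gas emits when heated by a modulated laser~\cite{kosterev}. The sound is very weak, so it is amplified by driving a tuning fork at resonance. The height of the resonance peak is set by small losses, which arise largely in viscous and thermal boundary layers and depend on the geometry. A simulation meant for design must therefore compute these losses, and it must do so at the frequencies where the linear system is closest to singular.

Numerical analysis of such sensors has centered on the Morse-Ingard equations~\cite{morse} for the pressure and temperature of the gas. Brennan and Kirby~\cite{brennan} analyzed finite elements and block preconditioners for them. Kirby and Coogan~\cite{kc} obtained mesh-independent eigenvalue bounds for block Jacobi and Gauss-Seidel preconditioners, with insulated walls and on sufficiently fine meshes. Their constants are norms of Helmholtz-type solution operators and are not tracked in the physical parameters. They conclude by calling for solvers for the larger system that includes the fluid motion and the thermal and vibrational response of the fork. Safin \emph{et al}~\cite{safin} added heat conduction in the fork, and Mozumder \emph{et al}~\cite{mozumder} gave a model with two-way coupling. The pressure-temperature system decouples into two Helmholtz equations, which has led to integral equation methods~\cite{wei} and exact domain truncation~\cite{kwk}. As noted in~\cite{kwk}, coupling to the fluid and the fork may limit the use of this decoupling. We know of no parameter-uniform iteration bound for the system with no-slip walls, even when those walls are rigid.

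Reduced models avoid the large system. They use a scalar Helmholtz equation with boundary layer coefficients~\cite{kampinga} or with an effective boundary condition~\cite{berggren,schmidt}, and rest on an assumed separation of scales. Our preconditioner resembles the model of Kampinga \emph{et al}~\cite{kampinga}, with a different coefficient. Its additive form is that of Cahouet and Chabard~\cite{cahouet}. In the limit of steady incompressible flow it becomes the distance-weighted Stokes preconditioner of Xin, Xie and Gong~\cite{xin}, who used Hardy's inequality to prove a geometry-robust norm equivalence for the continuous problem; see also Sande \emph{et al}~\cite{sande}. Those Schur complements are positive definite, while ours oscillates and is nearly singular. For wave problems, Graham \emph{et al}~\cite{gps} and Spence~\cite{spence} bound GMRES when one Helmholtz operator preconditions another, provided that their difference is small relative to the reciprocal of the norm of the solution operator. Here the viscous terms are a singular perturbation, and they supply the very damping that makes the system invertible. Eigenvalue bounds would not settle the matter either, since they do not determine the convergence of GMRES~\cite{greenbaum}.

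In this paper, we prove a uniform GMRES bound for the full system (Theorem~\ref{thm:main}). Each iteration solves one wall-damped Helmholtz problem and definite problems for the velocity and temperature. With these solves done exactly, the error in the dissipation norm decays geometrically. For a given gas and finite element, the rate depends on three constants: the Hardy constant of the domain, a mesh regularity constant, and the stability constant of a lifting from the structure into the gas. The first two are invariant under dilation and the third is absent for rigid walls, so in that case the rate is uniform in frequency. For a sensor whose size in wavelengths is fixed, a suitable lifting makes the third constant independent of the material and quality factor of the fork. No nontrapping condition or fine-mesh threshold is needed.

The proof has three parts. Hardy's inequality bounds the artificial damping by the physical dissipation. A discrete regularity estimate gives the reverse bound on solutions of the damped problem. Finally, since both operators are dissipative, so is every operator on the segment between them. This keeps the pseudospectrum of the preconditioned matrix away from the negative real axis.

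Section~\ref{sec:eq} states the equations, their discretization and our assumptions. Section~\ref{sec:fea} proves the regularity estimate, and Section~\ref{sec:bp} defines and analyzes the preconditioner. The paper is theoretical and reports no computations.

\section{The thermoviscous equations and finite element discretization}
\label{sec:eq}

Let the gas fill a bounded Lipschitz polyhedron $\Omega\subset\mathbb{R}^d$, $d=2$ or $3$. We assume time dependence $e^{-i\omega t}$ and measure length in units of $c/\omega$, where $c$ is the sound speed. The nondimensional velocity $u$, temperature $T$ and pressure $p$ satisfy
\begin{equation}
\label{eq:pde}
\begin{split}
-iu-\eps\dv\left(2\nabla^su+\lambda(\dv u)I\right)+\nabla p&=0,\\
-i(T-p)-\MCM\Delta T&=\Phi,\\
-ip+i(\gamma-1)(T-p)+\dv u+\sigma p&=0.
\end{split}
\end{equation}
Here $\nabla^s$ is the symmetric gradient, $\Phi$ is the laser heating, $\gamma>1$ is the ratio of specific heats, and $\lambda>-\tfrac23$ is the ratio of the two viscosity coefficients. If $\nu$ is the kinematic viscosity and $\mathrm{Pr}$ the Prandtl number, then $\eps=\nu\omega/c^2$ and $\MCM=\eps/\mathrm{Pr}$. The function $\sigma$ allows for an absorbing layer and may vanish. We assume throughout that
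\[
0<\eps\le1,\qquad 0\le\sigma\le\eps^{-1}.
\]
For $\sigma=0$, eliminating $u$ and multiplying $T$ by $(\gamma-1)/\gamma$ gives the Morse-Ingard equations of~\cite{kc}, with $\Lambda=(2+\lambda)\eps$. The parameters listed there have $\eps$ between $10^{-5}$ and $10^{-2}$.

On a rigid isothermal wall, $u=0$ and $T=0$. On the surface of a structure, the velocity, temperature, traction and heat flux are continuous. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the complex $L^2(\Omega)$ inner product and norm, with a subscript for a subdomain.

Let $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. The shape of the domain enters through the constant in Hardy's inequality,
\begin{equation}
\tag{H}
\|v/\delta\|\le C_H\|\nabla v\|,\qquad v\in H^1_0(\Omega).
\end{equation}
This holds on every bounded Lipschitz domain, and $C_H$ is unchanged by dilation. One has $C_H\le4$ for all simply connected planar domains~\cite{ancona}. If $|B(x,r)\setminus\Omega|\ge\kappa|B(x,r)|$ for all $x\notin\Omega$ and $r>0$, then $C_H$ is bounded in terms of $d$ and $\kappa$~\cite{ancona,lewis}, however narrow the gas-filled gaps may be.

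We take a conforming simplicial mesh of $\Omega$. An element $K$ has diameter $h_K$ and inradius $r_K$. We put $\rho_K=\max_K\delta$, choose $x_K\in K$ where the maximum is attained, and let $\rho\ge\delta$ be the piecewise constant function with values $\rho_K$. We assume the following for some $\tau\ge2$.
\begin{itemize}
\item[(M)] If $\rho_K>\tau r_K$, then every element $K'$ that meets $B(x_K,\rho_K/\tau)$ has $h_{K'}\le\tau r_K$ and $r_{K'}\ge r_K/\tau$.
\end{itemize}
Quasiuniform meshes satisfy (M), as do shape-regular meshes whose size varies by a bounded factor on each ball $B(x,\delta(x)/2)$. Elements with $\rho_K\le\tau r_K$ may have any aspect ratio. This admits the usual boundary layer meshes, in which flat elements grow geometrically in thickness away from the wall. Condition (M) is also unchanged by dilation.

Fix $k\ge1$. Let $\MCP_h$ be the continuous piecewise polynomials of degree $k$. Let $\MCV_h\subset H^1(\Omega)$ be a continuous nodal finite element space, affine equivalent to a fixed polynomial reference space that contains all polynomials of degree $k+1$. Put $\MCV_h^0=\MCV_h\cap H_0^1(\Omega)$, and let $I_V$ and $I_P$ be the nodal interpolants onto $\MCV_h$ and $\MCP_h$. Mass terms are computed elementwise by a fixed quadrature rule, written $(\cdot,\cdot)_h$. We require that the rule have positive weights, integrate the reference space exactly, and define an inner product on it. This includes Taylor-Hood elements with exact integration. It also includes the mass-lumped elements of~\cite{cohen,geevers}, such as the 7-node triangle and the 15-node tetrahedron with $k=1$.

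The structure is described by a finite-dimensional inner product space $\MCY$, a sesquilinear form $z$ on $\MCY$, and a linear lifting
\[
E=(E_u,E_T):\MCY\to\MCV_h^d\times\MCV_h
\]
whose trace is the velocity and temperature of the wall. For example, $y=(v,\vartheta)$ may be the discrete velocity and temperature of a thermoelastic fork, with
\[
\begin{split}
z(y,y')={}&-i(\varrho v,v')-i(c_s\vartheta,\vartheta')+i(\mathbb{C}\nabla^sv,\nabla^sv')
+(\mathbb{B}:\nabla^sv,\vartheta')\\
&-(\vartheta,\mathbb{B}:\nabla^sv')+(\kappa_s\nabla\vartheta,\nabla\vartheta')+(\mathbb{D}\nabla^sv,\nabla^sv').
\end{split}
\]
These integrals are over the fork, and only the last two, for heat conduction and internal friction, contribute to $\Re z(y,y)$. Rigid isothermal walls correspond to $\MCY=\{0\}$.

A discrete state is
\[
U=(u_0,T_0,p,y)\in\MCX=(\MCV_h^0)^d\times\MCV_h^0\times\MCP_h\times\MCY,
\]
and its gas fields are $u=u_0+E_uy$ and $T=T_0+E_Ty$. We multiply the heat equation by $\gamma-1$ and add the weak forms for the gas and the structure. The interface terms cancel, and we seek $U\in\MCX$ with
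\begin{equation}
\label{eq:weak}
a(U,U'):=a_0(U,U')+\eps\MCD(U,U')=F(U'),\qquad U'\in\MCX,
\end{equation}
where $F$ is any antilinear functional and
\begin{equation}
\label{eq:forms}
\begin{split}
a_0(U,U')={}&-i\left[(u,u')_h+(p,p')_h+(\gamma-1)(T-p,T'-p')_h\right]\\
&+(\dv u,p')-(p,\dv u')+(\sigma p,p')+z(y,y'),\\
\MCD(U,U')={}&2(\nabla^su,\nabla^su')+\lambda(\dv u,\dv u')+\tfrac{\gamma-1}{\mathrm{Pr}}(\nabla T,\nabla T').
\end{split}
\end{equation}
The form $\MCD$ is Hermitian and nonnegative, and
\[
\Re a_0(U,U)=(\sigma p,p)+\Re z(y,y).
\]
Our assumption on the structure is the following.
\begin{itemize}
\item[(F)] For all $y\ne0$, $\Re z(y,y)\ge0$ and $\Re z(y,y)+\|Ey\|_{H^1}^2>0$. For all $U\in\MCX$,
\[
\eps\|Ey\|_{H^1}^2\le C_F\left[\eps\MCD(U,U)+\Re z(y,y)\right].
\]
\end{itemize}
The first part says that the structure is passive and has no lossless state that the gas cannot see. The second holds in two natural situations. If the losses of the structure dominate $\eps\|Ey\|_{H^1}^2$, it holds as it stands, and $E$ may be local. Alternatively, suppose that a fixed open part of $\partial\Omega$ is rigid and isothermal, and let $Ey$ be the finite element extension of the wall values with least $H^1$ norm. Then $\|Ey\|_{H^1}\le\|(u,T)\|_{H^1}$, and the inequalities of Korn and Friedrichs give a $C_F$ independent of the mesh, of $\eps$ and of $z$. Unlike $C_H$ and $\tau$, this constant may grow with the size of $\Omega$ in wavelengths.

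From now on, $C$ denotes a constant that depends only on
\begin{equation}
\label{eq:data}
d,\ \gamma,\ \lambda,\ \mathrm{Pr},\ k,\ \text{the reference element and quadrature},\ C_H,\ \tau,\ C_F.
\end{equation}

\section{Finite element analysis}
\label{sec:fea}

The preconditioner will replace $-\eps\Delta-i$, with its Dirichlet condition, by multiplication with $\eps\delta^{-2}-i$. We must show that the resulting velocities do not dissipate too much when measured by $\MCD$. The formal reason is short. If $(\eps\delta^{-2}-i)w=\nabla q$, then taking the curl gives $|\operatorname{curl}w|\le2|w|/\delta$. For a field in $H_0^1$, it follows that
\[
\|\nabla w\|^2=\|\dv w\|^2+\|\operatorname{curl}w\|^2\le\|\dv w\|^2+4\|w/\delta\|^2.
\]
No boundary regularity is involved. This section proves a discrete version by the interior estimate technique of Nitsche and Schatz~\cite{nitsche}.

\subsection{Local estimates}

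On any simplex $K$, whatever its shape, the norms $\|\cdot\|_{h,K}$ and $\|\cdot\|_K$ are uniformly equivalent on $\MCV_h$. For $v,w\in\MCV_h$ we also have
\begin{equation}
\label{eq:basic}
\|\nabla v\|_K\le Cr_K^{-1}\|v\|_K,\qquad
|(v,w)_{h,K}-(v,w)_K|\le Ch_K\|\nabla v\|_K\|w\|_K.
\end{equation}
The first bound follows by mapping to the reference element. For the second, subtract the mean of $v$ and use that $w$ is integrated exactly.

Call $K$ \emph{interior} if $\rho_K>100\tau^2r_K$. For such an element, set
\[
R=\tfrac{\rho_K}{10\tau},\qquad h=\tau r_K<\tfrac{R}{10},\qquad B_j=B(x_K,jR),
\]
and let $D_j$ be the union of the elements that meet $B_j$. By (M), the mesh on $B_{10}$ is quasiuniform of size $h$. On this ball $\delta$ and $\rho$ are comparable to $R$, and $|\rho-\delta|\le h$. We fix $\chi\in C_c^\infty(B_3)$ with $0\le\chi\le1$, $\chi=1$ on $B_2$, and $|\nabla^j\chi|\le CR^{-j}$ for $j=1,2$.

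\begin{lemma}
\label{lem:super}
Let $K'\subset B_{10}$ be an element, $\eta$ a function with Lipschitz constant $L$, $v\in\MCV_h$ and $q\in\MCP_h$. Then $e=I_V(\eta v)-\eta v$ satisfies
\begin{equation}
\label{eq:super}
\|e\|_{K'}+\|e\|_{h,K'}+h\|\nabla e\|_{K'}\le ChL\|v\|_{K'},
\end{equation}
and the same holds with $I_P$ and $q$ in place of $I_V$ and $v$. Moreover,
\begin{equation}
\label{eq:super2}
\|\nabla(I_P(\chi q)-\chi q)\|_{K'}\le Ch\left(R^{-1}\|\nabla q\|_{K'}+R^{-2}\|q\|_{K'}\right).
\end{equation}
\end{lemma}
\begin{proof}
Subtracting a constant from $\eta$ does not change $e$, so we may assume $|\eta|\le hL$ on $K'$. Then~\eqref{eq:super} follows from norm equivalence and the inverse inequality. For~\eqref{eq:super2}, let $\bar q$ be the mean of $q$ on $K'$. Apply~\eqref{eq:super} to $q-\bar q$ and the usual interpolation estimate to $\bar q\chi$.
\end{proof}

The next lemma is the edge argument of Bercovier and Pironneau~\cite{bp}. We need it only away from the walls.

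\begin{lemma}
\label{lem:infsup}
For $j=3,4$ and $s\in\MCP_h$,
\[
\|\nabla s\|_{D_j}\le C\sup\left\{\frac{|(\nabla s,v)|}{\|v\|}:0\ne v\in(\MCV_h^0)^d,\ \operatorname{supp}v\subset B_{j+1}\right\}.
\]
\end{lemma}
\begin{proof}
For an edge $\alpha$ in $D_j$, let $t_\alpha$ be a unit tangent and $\beta_\alpha$ the product of the hat functions of its endpoints. Put $v=\sum_\alpha\beta_\alpha(t_\alpha\cdot\nabla s)t_\alpha$. Across a facet that contains $\alpha$, the derivative $t_\alpha\cdot\nabla s$ is continuous, and on any other facet $\beta_\alpha=0$. So $v$ is continuous, of degree $k+1$, and supported in $B_{j+1}$. We have
\[
(\nabla s,v)=\sum_\alpha\int\beta_\alpha|t_\alpha\cdot\nabla s|^2\,dx.
\]
Up to a constant, this bounds $\|\nabla s\|_{D_j}^2$ by shape regularity, and it bounds $\|v\|^2$ because $0\le\beta_\alpha\le1$. Hence $\|\nabla s\|_{D_j}\|v\|\le C(\nabla s,v)$.
\end{proof}

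\subsection{Regularity for the wall-damped equations}

\begin{proposition}
\label{prop:reg}
Assume \textup{(M)}, and let $\mu=\eps\rho^{-2}\pm i$ with either sign. Suppose that $w\in(\MCV_h^0)^d$, $q\in\MCP_h$, $\ell\in\MCV_h^d$ and $g\in L^2(\Omega)$ satisfy
\begin{align}
(\mu w,v)_h&=(\nabla q,v)+(\ell,v)_h,&&v\in(\MCV_h^0)^d,\label{eq:w1}\\
(\dv w,s)&=(g,s),&&s\in\MCP_h.\label{eq:w2}
\end{align}
Then
\begin{equation}
\label{eq:regw}
\|\nabla w\|\le C\left(\|w/\rho\|+\|g\|+\|\nabla\ell\|\right).
\end{equation}
If, in addition, $\phi\in\MCV_h^0$ and $\ell_T\in\MCV_h$ satisfy
\begin{equation}
\label{eq:phi}
(\mu\phi,\psi)_h=(iq+\ell_T,\psi)_h,\qquad\psi\in\MCV_h^0,
\end{equation}
then
\begin{equation}
\label{eq:regphi}
\|\nabla\phi\|\le C\left(\|\phi/\rho\|+\|w\|+\|\ell\|+\|\nabla\ell_T\|\right).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: localization.}
On an element that is not interior, \eqref{eq:basic} gives $\|\nabla w\|_K\le C\|w/\rho\|_K$, and likewise for $\phi$. Each interior element lies in its ball $B_{1/3}$. By Vitali's lemma, we can select interior elements whose balls $B_{1/3}$ are disjoint and whose balls $B_1$ cover all the interior elements. The selected balls $B_5$ have bounded overlap, since each one that contains a point $x$ has radius comparable to $\delta(x)$. It is therefore enough to prove~\eqref{eq:regw} and~\eqref{eq:regphi} for one interior element, with norms over $B_1$ on the left and over $B_5$ on the right.

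Let $\tilde\mu=\eps\delta^{-2}\pm i$ and $\bar\mu=|\tilde\mu(x_K)|\ge1$. On $B_{10}$, both $|\mu|$ and $|\tilde\mu|$ are comparable to $\bar\mu$, and
\begin{equation}
\label{eq:mu}
|\nabla\tilde\mu|\le C\bar\mu/R,\qquad|\mu-\tilde\mu|\le C\bar\mu h/R.
\end{equation}
Lemma~\ref{lem:infsup} and~\eqref{eq:w1} give
\begin{equation}
\label{eq:gradq}
\|\nabla q\|_{B_4}\le C\left(\bar\mu\|w\|_{B_5}+\|\ell\|_{B_5}\right).
\end{equation}

\emph{Step 2: cutting off the velocity.}
Put
\[
\Theta=\bar\mu R^{-1}\|w\|_{B_5}+\bar\mu\|g\|_{B_5}+\|\nabla\ell\|_{B_5}.
\]
Since $\bar\mu\ge1$, the local form of~\eqref{eq:regw} will follow from $\bar\mu\|\nabla w\|_{B_1}\le C\Theta$. A constant vector is the gradient of a member of $\MCP_h$, and its product with $v$ is integrated exactly. So, in Steps 2 and 3, we may move the mean of $\ell$ over $B_5$ into $\nabla q$, and then give $q$ mean zero on $B_4$. By~\eqref{eq:gradq} and Poincar\'e's inequality,
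\begin{equation}
\label{eq:qsmall}
\|\ell\|_{B_5}+\|\nabla q\|_{B_4}+R^{-1}\|q\|_{B_4}\le CR\Theta.
\end{equation}
Define
\[
\zeta=I_V(\chi\tilde\mu w),\qquad q_1=I_P(\chi q),\qquad\ell_1=\chi\ell-q\nabla\chi.
\]
These are supported in $D_3$, and $\|\nabla\ell_1\|\le C\Theta$ by~\eqref{eq:qsmall}.

Let $v\in\MCV_h^d$, and write $\simeq$ for equality up to an error of at most $Ch\Theta\|v\|_{D_3}$. Then
\begin{equation}
\label{eq:cut1}
\begin{split}
(\zeta,v)_h&\simeq(\mu w,I_V(\chi v))_h=(\nabla q,I_V(\chi v))+(\ell,I_V(\chi v))_h\\
&\simeq(\chi\nabla q+\chi\ell,v)=(\nabla(\chi q)+\ell_1,v)\simeq(\nabla q_1+\ell_1,v).
\end{split}
\end{equation}
The first approximation uses~\eqref{eq:super} and~\eqref{eq:mu}. The second uses~\eqref{eq:basic}, \eqref{eq:super} and~\eqref{eq:qsmall}, and the third uses~\eqref{eq:super2} and~\eqref{eq:qsmall}.

Next let $s\in\MCP_h$ and $\eta=\chi\tilde\mu$, which has Lipschitz constant at most $C\bar\mu/R$. By~\eqref{eq:super}, $(\dv\zeta,s)$ differs from $(\dv w,\bar\eta s)$ by at most $C\Theta\|s\|_{D_3}$. Because $h\|\dv w\|_{D_3}\le C\|w\|_{D_3}$, replacing $\bar\eta s$ by $I_P(\bar\eta s)$ makes an error of the same size. Now~\eqref{eq:w2} gives $|(\dv\zeta,s)|\le C\Theta\|s\|_{D_3}$. By the Riesz theorem on $\MCP_h|_{D_3}$, there is a $g_1$ that vanishes outside $D_3$ and satisfies
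\begin{equation}
\label{eq:cut2}
\|g_1\|\le C\Theta,\qquad(\dv\zeta,s)=(g_1,s),\quad s\in\MCP_h.
\end{equation}

\emph{Step 3: comparison with a continuous field.}
Let $\varphi\in H^2(B_6)\cap H^1_0(B_6)$ solve $\Delta\varphi=g_1-\dv\ell_1$, and put $Z=\nabla\varphi+\ell_1$. Then $\dv Z=g_1$, and elliptic regularity on a ball gives
\[
|\varphi|_{H^2(B_6)}+\|\nabla Z\|_{B_6}\le C\Theta.
\]
Let $Z_h$ be the piecewise linear Cl\'ement interpolant of $Z$ on $D_4$. Let $\tilde\varphi=\varphi+\chi_1(I_P\varphi-\varphi)$, where $\chi_1\in C_c^\infty(B_5)$ equals one on $D_4$ and $|\nabla\chi_1|\le C/R$. Standard approximation estimates~\cite{bs} give
\begin{equation}
\label{eq:approx}
\|Z-Z_h\|_{D_4}+h\|\nabla Z_h\|_{D_4}+\|\nabla(\varphi-\tilde\varphi)\|_{B_6}\le Ch\Theta.
\end{equation}
Set $s=q_1-\tilde\varphi\in H^1_0(B_6)$, which agrees on $D_4$ with a member of $\MCP_h$. Set $e=\zeta-Z_h$ on $D_4$ and $e=-Z$ on $B_6\setminus D_4$. Let $[\cdot,\cdot]$ denote integration over $B_6$, by quadrature on $D_4$ and exactly elsewhere. By~\eqref{eq:cut1}, \eqref{eq:basic} and~\eqref{eq:approx},
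\begin{equation}
\label{eq:erreq}
\left|[e,v]-(\nabla s,v)_{B_6}\right|\le Ch\Theta\|v\|_{B_6}
\end{equation}
for every $v\in L^2(B_6)^d$ that agrees on $D_4$ with a member of $\MCV_h^d$.

We claim that
\begin{equation}
\label{eq:grads}
\|\nabla s\|_{D_4}\le C\left(\|e\|_{B_6}+h\Theta\right).
\end{equation}
On $D_3$, this follows from~\eqref{eq:erreq} and Lemma~\ref{lem:infsup}. On $D_4\setminus D_3$, the functions $\zeta$, $q_1$ and $\ell_1$ vanish. There $\nabla s-e=(Z_h-Z)+\nabla(\varphi-\tilde\varphi)$, and~\eqref{eq:approx} applies.

By~\eqref{eq:cut2}, we have $(\zeta-Z,\nabla s)_{B_6}=-(\dv\zeta-g_1,s)_{D_3}=0$. Hence $(e,\nabla s)_{B_6}=(Z-Z_h,\nabla s)_{D_4}$. Taking $v=e$ in~\eqref{eq:erreq} and using~\eqref{eq:approx} and~\eqref{eq:grads}, we obtain
\[
\|e\|_{B_6}^2\le Ch\Theta\left(\|e\|_{B_6}+h\Theta\right).
\]
So $\|e\|_{B_6}\le Ch\Theta$, and the inverse inequality gives
\[
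\|\nabla\zeta\|\le Ch^{-1}\|e\|_{D_4}+\|\nabla Z_h\|_{D_4}\le C\Theta.
\]
On $D_1$ we have $\zeta=I_V(\tilde\mu w)$. Thus~\eqref{eq:super} and~\eqref{eq:mu} yield $\bar\mu\|\nabla w\|_{B_1}\le C\Theta$, which proves~\eqref{eq:regw}.

\emph{Step 4: the temperature.}
We return to the original $q$ and $\ell$, and put $\pi=iq+\ell_T\in\MCV_h$. Let $\psi$ be the piecewise linear interpolant of $\chi$, so that $\int\psi\ge R^d/C$ and $\|\psi\|\le CR^{d/2}$. If $\bar\pi$ is the mean of $\pi$ over $B_4$, then~\eqref{eq:phi} gives $\bar\pi\int\psi=(\mu\phi,\psi)_h-(\pi-\bar\pi,\psi)_h$. With Poincar\'e's inequality, this shows that
\[
\|\pi\|_{B_4}\le C\left(\bar\mu\|\phi\|_{B_4}+R\|\nabla\pi\|_{B_4}\right).
\]
Now let $\zeta=I_V(\chi\tilde\mu\phi)-I_V(\chi\pi)$. By~\eqref{eq:super} and~\eqref{eq:mu},
\[
\|\zeta\|_h^2\le\left|(\mu\phi-\pi,I_V(\chi\zeta))_h\right|+C\tfrac hR\left(\bar\mu\|\phi\|_{B_4}+\|\pi\|_{B_4}\right)\|\zeta\|,
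\]
and the first term on the right vanishes by~\eqref{eq:phi}. The inverse inequality then gives
\[
\|\nabla\zeta\|\le C\left(\bar\mu R^{-1}\|\phi\|_{B_4}+\|\nabla\pi\|_{B_4}\right).
\]
On $D_1$ we have $\zeta=I_V(\tilde\mu\phi)-\pi$, so $\bar\mu\|\nabla\phi\|_{B_1}$ obeys the same bound. We estimate $\nabla\pi$ by~\eqref{eq:gradq} and divide by $\bar\mu\ge1$ to obtain the local form of~\eqref{eq:regphi}.
\end{proof}

\section{A block preconditioner and its analysis}
\label{sec:bp}

Throughout this section we assume (H), (M) and (F).

\subsection{Block structure}

We group the unknowns into $(u_0,T_0)$ and $\xi=(p,y)$. The second group lies in $\MCX_2=\MCP_h\times\MCY$, which carries the inner product
\[
\langle f,\xi\rangle=(f_p,p)_h+(f_y,y)_{\MCY}.
\]
For $U\in\MCX$, we write $\langle f,U\rangle$ for the pairing of $f$ with the components $(p,y)$ of $U$. The system~\eqref{eq:weak} and its Schur complement on $\MCX_2$ are
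\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad S=A_{22}-A_{21}A_{11}^{-1}A_{12}.
\]
The block $A_{11}$ consists of uncoupled velocity and temperature blocks. Each is a positive definite stiffness matrix minus $i$ times a mass matrix. After one solve with $A_{11}$, problem~\eqref{eq:weak} becomes $S\xi=f$ for some $f\in\MCX_2$.

The \emph{wall-damped problem} keeps $a_0$ and replaces the dissipation. Its form is $b=a_0+\eps\MCW$, where
\begin{equation}
\label{eq:W}
\begin{split}
\MCW(U,U')={}&(\rho^{-2}u_0,u_0')_h+(\gamma-1)(\rho^{-2}T_0,T_0')_h\\
&+(p,p')_h+(Ey,Ey')_{H^1}.
\end{split}
\end{equation}
Let $H$ be the Schur complement of $b$ on $\MCX_2$. Our approximation to $S^{-1}$ is
\begin{equation}
\label{eq:Q}
Qf=H^{-1}f+\eps(f_p,0).
\end{equation}
In matrix terms, the last summand is $\eps$ times a pressure mass solve.

The form $b$ contains no stiffness matrix for $u_0$ or $T_0$. For rigid walls, $H$ is a discretization of the scalar Helmholtz operator
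\[
p\mapsto-\dv(m\nabla p)+\left[(\gamma-1)m-i\gamma+\eps+\sigma\right]p,\qquad m=(\eps\delta^{-2}-i)^{-1}.
\]
Away from the walls $m\approx i$, and this is close to $i(-\Delta-1)+\sigma$. With mass lumping, $u_0$ and $T_0$ are eliminated by diagonal matrices, and $H$ is a sparse matrix on the pressure space. Without lumping, it is a Helmholtz problem in mixed form. When a structure is present, $H$ is a Helmholtz problem coupled to that structure through $E$.

A calculation at a flat wall motivates the weight. The exact layer profile $m_*$ solves $-\eps m_*''-im_*=1$ with $m_*(0)=0$, and
\[
\int_0^\infty(i-m_*)\,d\delta=i\sqrt{i\eps},\qquad\int_0^\infty(i-m)\,d\delta=\tfrac\pi2\,i\sqrt{i\eps}.
\]
So the weight gives the wall correction the right phase and order, but not the right size. We will see that a bounded error of this kind is harmless, even at resonance.

We use the notation
\[
|U|_a^2=\Re a(U,U),\qquad|U|_b^2=\Re b(U,U),\qquad\tn{U}^2=|U|_a^2+\eps\|p\|_h^2.
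\]
The quantity $|U|_a^2$ is the dissipated power, and we call $\tn{\cdot}$ the dissipation norm.

\begin{lemma}
\label{lem:hardy}
For all $U\in\MCX$,
\begin{equation}
\label{eq:korn}
\eps\left(\|\nabla u_0\|^2+\|\nabla T_0\|^2+\|Ey\|_{H^1}^2\right)\le C|U|_a^2,\qquad|U|_b\le C\tn{U}.
\end{equation}
The forms $a$ and $b$ are nonsingular, and so are $S$ and $H$.
\end{lemma}
\begin{proof}
The bound on $Ey$ is (F). Since $u_0$ vanishes on the boundary,
\[
2\|\nabla^su_0\|^2+\lambda\|\dv u_0\|^2=\|\nabla u_0\|^2+(1+\lambda)\|\dv u_0\|^2\ge\|\nabla u_0\|^2.
\]
We write $(u_0,T_0)=(u,T)-Ey$ and use the triangle inequality for the seminorm of $\MCD$ to get the first estimate. The second follows from the first, (H) and $\rho\ge\delta$.

By (F), $|\cdot|_b$ is a norm, so $b$ is nonsingular. If $a(U,\cdot)=0$, then $|U|_a=0$, so $u_0$, $T_0$ and $y$ vanish. The imaginary part of $a(U,U)=0$ then gives $p=0$. The leading blocks of $a$ and $b$ have positive definite Hermitian parts, so the Schur complements exist and are nonsingular.
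\end{proof}

For $f\in\MCX_2$, we define $U_f$, $\hat U_f$ and $\check U_f$ in $\MCX$ by
\[
a(U_f,U')=b(\hat U_f,U')=\overline{b(U',\check U_f)}=\langle f,U'\rangle,\qquad U'\in\MCX.
\]
The $(p,y)$ components of these states are $S^{-1}f$, $H^{-1}f$ and $H^{-*}f$. Testing each equation with its own solution gives
\begin{equation}
\label{eq:power}
\Re\langle S^{-1}f,f\rangle=|U_f|_a^2,\qquad\Re\langle H^{-1}f,f\rangle=|\hat U_f|_b^2=|\check U_f|_b^2.
\end{equation}
Hence $N=\tfrac12(Q+Q^*)$ is positive definite, and it defines the norm
\begin{equation}
\label{eq:N}
\|f\|_N^2=\Re\langle Qf,f\rangle=|\hat U_f|_b^2+\eps\|f_p\|_h^2.
\end{equation}
We run right-preconditioned GMRES in the associated inner product $\tfrac12\left(\langle Qf,f'\rangle+\langle f,Qf'\rangle\right)$. This needs no further solves, because the images under $Q$ can be stored and updated along with the Arnoldi vectors.

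\subsection{Comparison of the Schur complements}

We first apply the regularity estimate to the wall-damped problem and its adjoint.

\begin{lemma}
\label{lem:model}
For all $f\in\MCX_2$, we have $\tn{\hat U_f}+\tn{\check U_f}\le C\|f\|_N$.
\end{lemma}
\begin{proof}
Write $\hat U_f=(u_0,T_0,p,y)$ and $\mu=\eps\rho^{-2}-i$. The velocity, temperature and pressure equations are
\begin{align}
(\mu u_0,v)_h&=-(\nabla p,v)+i(E_uy,v)_h,\label{eq:m1}\\
(\mu T_0,\psi)_h&=i(E_Ty-p,\psi)_h,\label{eq:m2}\\
(\dv u,s)&=\left(f_p+(i-\eps)p-i(\gamma-1)(T-p),s\right)_h-(\sigma p,s),\label{eq:m3}
\end{align}
for all $v\in(\MCV_h^0)^d$, $\psi\in\MCV_h^0$ and $s\in\MCP_h$. Since $\eps\sigma^2\le\sigma$, the definition~\eqref{eq:N} shows that each of
\[
\|f_p\|,\quad\|p\|,\quad\|\sigma p\|,\quad\|Ey\|_{H^1},\quad\|u_0/\rho\|,\quad\|T_0/\rho\|
\]
is at most $C\eps^{-1/2}\|f\|_N$. We extend this list by three quantities. The imaginary part of~\eqref{eq:m2} with $\psi=T_0$ gives $\|T_0\|_h\le\|E_Ty-p\|_h$, which adds $\|T_0\|$. Let $g$ be the $L^2$ projection of $\dv u_0$ onto $\MCP_h$. Then~\eqref{eq:m3} with $s=g$ adds $\|g\|$. The imaginary part of~\eqref{eq:m1} with $v=u_0$ gives
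\[
\|u_0\|_h^2\le\|p\|\|g\|+\|E_uy\|_h\|u_0\|_h,
\]
which adds $\|u_0\|$.

We now apply Proposition~\ref{prop:reg} with $w=u_0$, $\phi=T_0$, $q=-p$, $\ell=iE_uy$ and $\ell_T=iE_Ty$. It gives $\eps(\|\nabla u_0\|^2+\|\nabla T_0\|^2)\le C\|f\|_N^2$, and so $\eps\MCD(\hat U_f,\hat U_f)\le C\|f\|_N^2$. The other terms of $\tn{\hat U_f}^2$ are already part of $|\hat U_f|_b^2$.

The gas equations for $\check U_f$ differ only in the signs of $i$ and of the two divergence couplings. In view of~\eqref{eq:power}, the same argument applies with $\mu=\eps\rho^{-2}+i$, $q=p$, $\ell=-iE_uy$ and $\ell_T=-iE_Ty$.
\end{proof}

The physical dissipation does not control the pressure by itself. The mass balance makes up for this.

\begin{lemma}
\label{lem:mass}
For all $f\in\MCX_2$,
\[
C^{-1}\tn{U_f}^2\le|U_f|_a^2+\eps\|f_p\|_h^2\le C\tn{U_f}^2.
\]
\end{lemma}
\begin{proof}
Write $U_f=(u_0,T_0,p,y)$. For all $\psi\in\MCV_h^0$ and $s\in\MCP_h$,
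\begin{gather}
-i(T-p,\psi)_h+\MCM(\nabla T,\nabla\psi)=0,\label{eq:t1}\\
-i(p,s)_h+i(\gamma-1)(T-p,s)_h+(\dv u,s)+(\sigma p,s)=(f_p,s)_h.\label{eq:t2}
\end{gather}
Take $\psi=(\gamma-1)T_0$ and $s=p$, and add. The imaginary part gives
\[
\begin{split}
\|p\|_h^2+(\gamma-1)\|T_0-p\|_h^2\le C\big(&\|E_Ty\|\|T_0-p\|+\eps\|\nabla E_Ty\|\|\nabla T_0\|\\
&+\|\dv u\|\|p\|+\|f_p\|\|p\|\big).
\end{split}
\]
Young's inequality, \eqref{eq:korn} and $\eps\le1$ yield $\eps\|p\|_h^2\le C(|U_f|_a^2+\eps\|f_p\|_h^2)$. This is the first estimate.

The imaginary part of~\eqref{eq:t1} with $\psi=T_0$ gives
\[
\|T_0\|_h^2\le\|p-E_Ty\|_h\|T_0\|_h+\MCM\|\nabla E_Ty\|\|\nabla T_0\|,
\]
so that $\eps\|T\|^2\le C\tn{U_f}^2$. Taking $s=f_p$ in~\eqref{eq:t2} gives
\[
\|f_p\|_h\le C\left(\|p\|+\|T\|+\|\dv u\|+\|\sigma p\|\right),
\]
and the second estimate follows.
\end{proof}

We can now compare the two inverses. Below, $\|\xi\|_*=\langle N^{-1}\xi,\xi\rangle^{1/2}$ is the norm dual to $\|\cdot\|_N$.

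\begin{proposition}
\label{prop:compare}
For all $f,f'\in\MCX_2$,
\begin{gather}
C^{-1}\|f\|_N\le\tn{U_f}\le C\|f\|_N,\label{eq:equiv}\\
|\langle(S^{-1}-Q)f,f'\rangle|\le C\|f\|_N\|f'\|_N,\label{eq:diff}\\
\|f\|_N\le C\|S^{-1}f\|_*.\label{eq:lower}
\end{gather}
\end{proposition}
\begin{proof}
The definitions of the three solutions give
\[
\langle S^{-1}f,f'\rangle=b(U_f,\check U_{f'}),\qquad
\langle H^{-1}f,f'\rangle=b(\hat U_f,\check U_{f'})=a(U_f,\check U_{f'}).
\]
When we subtract, the whole indefinite part $a_0$ cancels, and with it the structure:
\[
\langle(S^{-1}-H^{-1})f,f'\rangle=\eps\MCW(U_f,\check U_{f'})-\eps\MCD(U_f,\check U_{f'}).
\]
By the Cauchy-Schwarz inequality, the right side is at most $|U_f|_b|\check U_{f'}|_b+|U_f|_a|\check U_{f'}|_a$ in modulus. Lemmas~\ref{lem:hardy} and~\ref{lem:model} therefore give
\begin{equation}
\label{eq:key}
|\langle(S^{-1}-H^{-1})f,f'\rangle|\le C\tn{U_f}\,\|f'\|_N.
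\end{equation}
We take $f'=f$ and use~\eqref{eq:power} and~\eqref{eq:N} to find
\[
\left||U_f|_a^2+\eps\|f_p\|_h^2-\|f\|_N^2\right|\le C\tn{U_f}\,\|f\|_N.
\]
By Lemma~\ref{lem:mass}, the two numbers $\alpha=\tn{U_f}$ and $\beta=\|f\|_N$ satisfy $\alpha^2\le C(\beta^2+\alpha\beta)$ and $\beta^2\le C(\alpha^2+\alpha\beta)$. This proves~\eqref{eq:equiv}. Inserting it in~\eqref{eq:key} and using $\eps|(f_p,f'_p)_h|\le\|f\|_N\|f'\|_N$ proves~\eqref{eq:diff}.

For~\eqref{eq:lower}, let $\xi=S^{-1}f=(p,y)$. By~\eqref{eq:power}, $|U_f|_a^2\le\|\xi\|_*\|f\|_N$. To bound the pressure, take $f'=(p,0)$ and let $\hat p$ be the pressure in $\hat U_{f'}$. Then
\[
|\hat U_{f'}|_b^2\le\|p\|_h\|\hat p\|_h\le\eps^{-1/2}\|p\|_h|\hat U_{f'}|_b,
\]
so $\|f'\|_N^2\le2\eps^{-1}\|p\|_h^2$. Since $\|p\|_h^2=\langle\xi,f'\rangle\le\|\xi\|_*\|f'\|_N$, we obtain $\eps\|p\|_h^2\le2\|\xi\|_*^2$. Now~\eqref{eq:equiv} gives
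\[
\|f\|_N^2\le C\left(\|\xi\|_*\|f\|_N+\|\xi\|_*^2\right),
\]
and~\eqref{eq:lower} follows.
\end{proof}

\subsection{Convergence of GMRES}

Proposition~\ref{prop:compare} bounds the condition number of $SQ$, but it does not keep the field of values away from zero. We use dissipativity instead to bound the resolvent along the negative real axis. The passage from a resolvent bound to a residual polynomial is classical; see~\cite{nevanlinna}.

\begin{lemma}
\label{lem:gmres}
Let $X$ and $Y$ be operators on a finite-dimensional inner product space, with $X$ invertible. Suppose that
\[
X+X^*\ge0,\qquad Y+Y^*=2I,\qquad\|Y-X\|\le C_0,\qquad\|X^{-1}\|\le C_0.
\]
Then $G=X^{-1}Y$ satisfies
\begin{equation}
\label{eq:res}
\|G\|\le1+C_0^2,\qquad\|(G+t)^{-1}\|\le\frac{1+C_0}{1+t},\quad t\ge0.
\end{equation}
There is a polynomial $\pi$, depending only on $C_0$, with $\pi(0)=1$ and $\|\pi(G)\|\le\tfrac12$.
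\end{lemma}
\begin{proof}
The first bound follows from $G=I+X^{-1}(Y-X)$. For $t\ge0$, let
\[
X_t=\tfrac{Y+tX}{1+t}=X+\tfrac{Y-X}{1+t}.
\]
Its Hermitian part is at least $(1+t)^{-1}I$, so $\|X_t^{-1}\|\le1+t$. Since $G+t=(1+t)X^{-1}X_t$, we have
\[
(G+t)^{-1}=\tfrac1{1+t}X_t^{-1}X=\tfrac1{1+t}\left(I-\tfrac1{1+t}X_t^{-1}(Y-X)\right).
\]
This proves~\eqref{eq:res}. Now define the compact set
\[
\Sigma=\left\{\zeta\in\mathbb{C}:|\zeta|\le2+C_0^2,\ \operatorname{dist}(\zeta,(-\infty,0])\ge\tfrac1{2(1+C_0)}\right\}.
\]
By~\eqref{eq:res} and Neumann series, $\|(G-\zeta)^{-1}\|\le2(1+C_0)$ for every $\zeta$ outside the interior of $\Sigma$. The complement of $\Sigma$ is connected and contains zero. By Runge's theorem, $1/\zeta$ is a uniform limit on $\Sigma$ of polynomials $\pi_1$, so $\pi(\zeta)=1-\zeta\pi_1(\zeta)$ can be made as small as we please on $\Sigma$. Cauchy's formula gives
\[
\|\pi(G)\|\le(1+C_0)\,\operatorname{length}(\partial\Sigma)\,\max_\Sigma|\pi|.
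\]
We choose $\pi$ so that the right side is at most $\tfrac12$. This choice involves only $C_0$.
\end{proof}

\begin{theorem}
\label{thm:main}
Assume \textup{(H)}, \textup{(M)} and \textup{(F)}, with $0<\eps\le1$ and $0\le\sigma\le\eps^{-1}$. There are a constant $C$ and an integer $n_0$, depending only on the data~\eqref{eq:data}, with the following properties.

The discrete problem~\eqref{eq:weak} has a unique solution $U$, and the preconditioned Schur complement satisfies
\[
\|SQ\|_N\le C,\qquad\|(SQ+t)^{-1}\|_N\le\frac{C}{1+t},\quad t\ge0.
\]
Apply GMRES to $S\xi=f$ in the inner product of $N$, with right preconditioner $Q$, exact solves with $H$ and $A_{11}$, and any initial guess. Let $\xi_n$ be the iterates, $r_n=f-S\xi_n$, and $U^{(n)}$ the state obtained from $\xi_n$ by solving the first block row. Then
\begin{equation}
\label{eq:rate}
\|r_n\|_N\le2^{-\lfloor n/n_0\rfloor}\|r_0\|_N,\qquad
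\tn{U-U^{(n)}}\le C\,2^{-\lfloor n/n_0\rfloor}\tn{U-U^{(0)}}.
\end{equation}
The same bounds hold if GMRES is restarted every $n_0$ steps.

For rigid isothermal walls, $C_F$ is absent, and $C$ and $n_0$ are independent of the frequency and of the size of $\Omega$.
\end{theorem}
\begin{proof}
Solvability is Lemma~\ref{lem:hardy}. Put
\[
X=N^{-1/2}S^{-1}N^{-1/2},\qquad Y=N^{-1/2}QN^{-1/2}.
\]
The four hypotheses of Lemma~\ref{lem:gmres} are, in order, \eqref{eq:power}, the definition of $N$, \eqref{eq:diff} and~\eqref{eq:lower}. Since $X^{-1}Y=N^{1/2}SQN^{-1/2}$, that lemma gives the operator bounds and a polynomial $\pi$ with $\pi(0)=1$ and $\|\pi(SQ)\|_N\le\tfrac12$. Let $n_0$ be its degree. GMRES minimizes the residual over all polynomials of degree at most $n$ with value one at zero. Comparing with $\pi^{\lfloor n/n_0\rfloor}$, or with $\pi$ in each restart cycle, proves the first bound in~\eqref{eq:rate}.

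The error $U-U^{(n)}$ has zero residual in the first block row and residual $r_n$ in the second. It therefore equals $U_{r_n}$, and~\eqref{eq:equiv} gives the second bound. Finally, a change of frequency dilates $\Omega$ and its mesh and changes $\eps$ and $\sigma$, which leaves $C_H$ and $\tau$ unchanged.
\end{proof}

The polynomial in the proof does not depend on the inner product. So GMRES in any other inner product obeys the residual bound in~\eqref{eq:rate} with an extra factor $\kappa^{1/2}$, where $\kappa$ is the condition number of $N$ relative to that inner product. This costs $\mathcal{O}(\log\kappa)$ additional steps.

The comparison also shows that the wall-damped problem reproduces the absorption curve of a driven structure up to a constant factor, including at its resonance peaks.

\begin{theorem}
\label{thm:power}
Under the assumptions of Theorem~\ref{thm:main}, suppose that the load acts only on the structure, so that $f=(0,f_y)$. Then the powers absorbed in the discrete thermoviscous and wall-damped problems satisfy
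\[
C^{-1}\Re\langle H^{-1}f,f\rangle\le\Re\langle S^{-1}f,f\rangle\le C\,\Re\langle H^{-1}f,f\rangle.
\]
\end{theorem}
\begin{proof}
Since $f_p=0$, we have $\|f\|_N^2=\Re\langle H^{-1}f,f\rangle$, and Lemma~\ref{lem:mass} shows that $\tn{U_f}^2$ is comparable to $|U_f|_a^2=\Re\langle S^{-1}f,f\rangle$. Now apply~\eqref{eq:equiv}.
\end{proof}

\section{Conclusions}

We have reduced the discrete equations of thermoviscous acoustics, with no-slip walls and a passive structure, to a bounded number of wall-damped Helmholtz solves and definite solves per digit. The bound is uniform over domains, meshes and structures for which the constants in (H), (M) and (F) are bounded. Resonance does not affect it, because the two problems share their indefinite part and have comparable dissipation on their solutions.

The analysis takes the block solves to be exact and does not address the cost of the Helmholtz solve itself. The iteration bound comes from Runge's theorem and is not meant as a numerical prediction, so computations are needed to measure the actual counts. We have treated absorbing layers but not perfectly matched layers or the nonlocal conditions of~\cite{kwk}. Extending the theorem to these, and to multigrid approximations of the blocks, would be the next step toward a solver of optimal complexity for the whole sensor.

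\end{document}
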